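\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Fully Distributed Global Output Feedback Formation Maneuver Control of High-order Multi-agent Systems with Sharp Input Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies formation maneuvers of leader-follower systems of $m$th order integrators with bounded inputs. Fang and Xie obtained semi-global output feedback tracking with gains that depend on the whole network and on the initial errors of the leaders. Here a single controller is shown to achieve global asymptotic tracking on every localizable directed formation with signed weights, provided that the desired inputs eventually respect the actuator bounds with some margin. The graph may switch, with an unknown positive dwell time, among finitely many localizable graphs that describe the same formations. A follower knows only its own weights, index and actuator bound, and a common clock. It uses either relative positions, without communication, or position estimates computed from a detectable output and sent by its neighbors. For given bounds on the desired inputs of the leaders, an explicit inequality on the actuator bounds is sufficient, and it is necessary even for centralized control. Measurements are assumed noise-free, and the internal gains grow with time. A clock-free version with constant, network-dependent gains is given for a fixed graph and Lipschitz desired inputs, when the Lipschitz constant and the margin are known.
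\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{team} of vehicles that carries a load or crosses a cluttered area has to translate, rotate, scale and deform its formation as it moves. In the leader-follower approach to this formation maneuver control problem, only the leaders know the maneuver. Each follower maintains a linear constraint with its neighbors that every admissible maneuver preserves. Stress matrices \cite{lin2016,zhao2018} and displacement constraints \cite{fang2022} are two sources of such constraints. Their weights have both signs, so the theory of graph Laplacians does not apply to them.

High-order agents were treated in \cite{chen2020,xu2020} under the assumption that relative motion states are measured. Fang and Xie \cite{fx} replaced these measurements by outputs, and they allowed non-generic configurations and leaders with nonzero inputs. Their main result \cite[Theorem 3]{fx} is the closest earlier work. It leaves four restrictions. First, it is semi-global, because the signum gain of the followers must dominate a bound that grows with the initial errors of the leaders. Second, the gains are computed from the whole follower matrix. Third, the graph is fixed, and it must be replaced by another graph unless the follower block of that matrix is positive definite. Fourth, the followers exchange observer states or inputs, and actuator bounds are not enforced.

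Some of these restrictions have been removed in other settings. Adaptive gains eliminate global information for graphs with nonnegative weights \cite{li2013,jiang2018}. For signed coupling, uncoordinated gain adaptation is known to stabilize when the coupling matrix is an H-matrix with positive diagonal \cite{sun2021}. Generic directed affine formations can be stabilized by a diagonal matrix that is designed from the entire network \cite{lin2016}. More recently, communication-free tracking has been obtained for Euler--Lagrange agents with bearing constraints \cite{song2026}. Prescribed performance has been obtained for high-order agents with distance constraints, on undirected graphs and with measured derivatives \cite{schaa2026}. None of these results covers an arbitrary localizable follower matrix under actuator bounds.

This paper removes the four restrictions together. The setting is noise-free, and the contributions are as follows.
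\begin{enumerate}[(i)]
\item One output feedback controller achieves global formation maneuver control on every localizable directed graph, for every maneuver that the actuators can eventually execute with a margin. It needs distinct agent indices and a common clock, and its internal gains grow with time. It needs no other information about the network, the maneuver or the initial states.
\item The actuator bounds that it requires are necessary for any controller, including one that is centralized and knows the future.
\item The graph may switch among finitely many localizable graphs that describe the same formations, with any positive dwell time. When relative positions are measured, the followers neither send nor receive messages.
\item For a fixed graph, a known margin and desired inputs with a known Lipschitz constant, constant network-dependent gains suffice and no clock is needed.
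\end{enumerate}

Several tools are borrowed. They are the hierarchy of relay controls of Utkin \cite{utkin}, the periodic switching function of Drakunov \cite{drakunov}, the exact differentiator of Levant \cite{levant}, low-gain feedback \cite{linsaberi} and its use against disturbances with bounded integral \cite{wang2012}, and the nested saturations of Teel \cite{teel}. That local dynamics can succeed where static decentralized gains fail goes back to Wang and Davison \cite{wd}. In this paper, one auxiliary integrator per coordinate makes a relay hierarchy applicable to every nonsingular coupling matrix. A reset rule then keeps each input within its bound without destroying convergence.

Section \ref{s2} states the problem. Section \ref{s3} gives the controllers and the theorems. Section \ref{s4} compares them with earlier results, Section \ref{s5} works out an example, and Section \ref{s6} concludes.

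\section{Preliminaries and Problem Statement}\label{s2}

The $2$-norm and the $\infty$-norm of a vector or matrix are written $\|\cdot\|$ and $\|\cdot\|_\infty$. The leading $j\times j$ block of a matrix $N$ is $N_{[j]}$, and $\col$ stacks vectors. The projection onto the closed ball of radius $U$ about the origin is $\sat_U$. Let $\lceil x\rfloor^\alpha=|x|^\alpha\sgn x$, with $\lceil x\rfloor^0=\sgn x$. This function, $\sgn$ and $\sin$ act on vectors componentwise. Discontinuous equations are read as differential inclusions with $\sgn 0=[-1,1]$, so that all Filippov solutions \cite{filippov} are covered. Identities that involve derivatives hold almost everywhere, and signals with jumps are right-continuous.

\subsection{Leader-follower Formation}

There are $n=n_l+n_f$ agents in $\mathbb R^3$. The leaders form the set $\mathcal V_l=\{1,\dots,n_l\}$, the followers form $\mathcal V_f=\{n_l+1,\dots,n\}$, and $\mathcal V=\mathcal V_l\cup\mathcal V_f$. The subscripts $l$ and $f$ denote vectors stacked over these two groups. Follower $i$ obtains information from its neighbors $j\in\mathcal N_i$ in a directed graph. It holds real weights $w_{ij}$ for which the nominal configuration $r=\col(r_i)$ satisfies
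\begin{equation}
\sum_{j\in\mathcal N_i}w_{ij}(r_i-r_j)=\mathbf 0 .
\end{equation}
As in \cite{fx}, these weights define the follower matrix $\Omega_f=[\Omega_{fl}\ \ \Omega_{ff}]\in\mathbb R^{n_f\times n}$. The row of follower $i$ has $-w_{ij}$ in column $j\in\mathcal N_i$, $\sum_jw_{ij}$ in column $i$, and zeros elsewhere. The formation is \emph{localizable} if $\Omega_{ff}$ is nonsingular. The neighbors and weights are allowed to depend on time.

\begin{assumption}\label{a1}
The matrix $\Omega_f(t)$ is piecewise constant and takes finitely many values. Its switching instants are at least $\tau_D>0$ apart. Every value is localizable, and
\begin{equation}
\Sigma=[\sigma_{ij}]_{i\in\mathcal V_f,\,j\in\mathcal V_l}=-\Omega_{ff}^{-1}\Omega_{fl}
\end{equation}
is the same for all values.
\end{assumption}

\begin{remark}
For a fixed graph, Assumption \ref{a1} is just localizability. With exactly four non-coplanar leaders, the condition on $\Sigma$ holds automatically, since row $i$ of $\Sigma$ consists of the barycentric coordinates of $r_i$.
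\end{remark}

The desired formation is that of \cite{fx}, namely
\begin{equation}\label{des}
p^*(t)=a(t)[I_n\otimes Q(t)]g(t)+\mathbf 1_n\otimes b(t),
\end{equation}
with scale $a(t)\in\mathbb R$, rotation $Q(t)\in SO(3)$, translation $b(t)\in\mathbb R^3$, and a shape $g(t)$ in the kernel of $\Omega_f\otimes I_3$. Since $\Omega_f\mathbf 1_n=\mathbf 0$, the vector $p^*(t)$ lies in the same kernel. Hence
\begin{equation}\label{loc}
p_f^*(t)=(\Sigma\otimes I_3)p_l^*(t).
\end{equation}
Every leader trajectory occurs in \eqref{des}, as is seen by taking $a=1$, $Q=I_3$, $b=\mathbf 0$ and $g_l=p_l^*$.

\subsection{Problem Statement}

For a given $m\ge1$ and actuator bounds $U_i>0$, the agents obey
\begin{equation}\label{sys}
p_i^{(m)}=u_i,\qquad \|u_i\|\le U_i,\qquad i\in\mathcal V .
\end{equation}
With the motion state $x_i=\col(p_i,\dots,p_i^{(m-1)})$, this reads $\dot x_i=Ax_i+Bu_i$. The output is $y_i=Cx_i$. Throughout, $(A,C)$ is detectable and $L$ is chosen so that $A+LC$ is Hurwitz. An agent that measures $y_i$ can run the observer
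\begin{equation}\label{obs}
\dot\eta_i=A\eta_i+Bu_i+L(C\eta_i-y_i).
\end{equation}
The error $\eta_i-x_i$ solves a stable autonomous linear equation, so it decays exponentially together with all its derivatives. Let $x_i^*$ be the desired motion state and $u_i^*={p_i^*}^{(m)}$ the desired input.

\begin{assumption}\label{a2}
The function ${p^*}^{(m-1)}$ is Lipschitz, and each leader knows its own $x_i^*(t)$ and $u_i^*(t)$. Moreover,
\begin{equation}\label{margin}
\limsup_{t\to\infty}\|u_i^*(t)\|<U_i,\qquad i\in\mathcal V .
\end{equation}
\end{assumption}

The only signal fed to the controller of follower $i$ is
\begin{equation}\label{meas}
s_i=\sum_{j\in\mathcal N_i}w_{ij}(\hat p_i-\hat p_j).
\end{equation}
Two cases are treated together.
\begin{enumerate}[(a)]
\item The followers measure relative positions, and $\hat p_j=p_j$ for all $j$. They use neither \eqref{obs} nor communication.
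\item Every agent measures its output and runs \eqref{obs}, as in \cite[Theorem 3]{fx}. It transmits only $\hat p_j$, the first three entries of $\eta_j$.
\end{enumerate}

\begin{defn}
\emph{Global formation maneuver control} is achieved if every closed-loop solution exists for all $t\ge0$, respects the bounds in \eqref{sys}, and satisfies
\begin{equation}\label{goal}
\lim_{t\to\infty}(x_i(t)-x_i^*(t))=\mathbf 0,\qquad i\in\mathcal V .
\end{equation}
The initial states of the agents and controllers are arbitrary, except that $\|u_i(0)\|<U_i$ when $u_i$ is a controller state.
\end{defn}

\section{Controllers of the Leaders and Followers}\label{s3}

All agents use the following schedule, which does not depend on any problem data. On $\mathcal I_k=[k,k+1)$, $k=0,1,\dots$, put
\begin{equation}\label{sched}
\kappa=2^k,\qquad\omega=\kappa^k .
\end{equation}
Let $T_h=2^{3^h}$ for $h\ge0$, so that $T_{h+1}=T_h^3$. Put $\ell=1$ on $[0,T_0)$ and $\ell=T_h^{-2}$ on $[T_h,T_{h+1})$. Thus $\ell\le1$ is constant on each $\mathcal I_k$. The low-gain feedback is
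\begin{equation}
F_\ell(v_0,\dots,v_{m-1})=\sum_{j=0}^{m-1}\binom mj\ell^{m-j}v_j .
\end{equation}

The next lemma, proved in Appendix A, shows that this feedback need only be realized on average, and only when it is small.

\begin{lemma}\label{low}
Let $e$ be a vector function on $[0,\infty)$ with $e^{(m-1)}$ Lipschitz. Put $\phi=F_\ell(e,\dots,e^{(m-1)})$ and $z=e^{(m)}+\phi$. Suppose there are $\mu,c_1,c_2>0$ such that, for all large $k$,
\begin{equation}\label{imp}
\sup_{\mathcal I_k}\|\phi\|\le\mu\ \Longrightarrow\ \sup_{t\in\mathcal I_k}\Big\|\int_k^tz\Big\|\le c_1\exp(-c_2k).
\end{equation}
Then $e,\dots,e^{(m-1)}$ and $\phi$ tend to zero.
\end{lemma}

\subsection{Controllers of the Leaders}

Leader $i$ runs \eqref{obs} and generates its input by
\begin{equation}\label{lead}
\dot u_i=\kappa\big[\sat_{U_i}\big(u_i^*-F_\ell(\eta_i-x_i^*)\big)-u_i\big].
\end{equation}

\begin{theorem}\label{t1}
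Under Assumption \ref{a2} and controller \eqref{lead}, each leader satisfies $\|u_i\|\le U_i$, $\|\dot u_i\|\le2U_i\kappa$ and $x_i-x_i^*\to\mathbf 0$. Moreover, as $t\to\infty$,
\begin{equation}\label{filt}
\dot u_i=\kappa\,[u_i^*-u_i+o(1)].
\end{equation}
\end{theorem}

\begin{proof}
The vector $u_i(t)$ is a weighted average of $u_i(0)$ and past values of the saturation. This gives the two bounds.

Take $e=p_i-p_i^*$ in Lemma \ref{low}, and let $\hat\phi=F_\ell(\eta_i-x_i^*)$. The difference $\hat\phi-\phi=F_\ell(\eta_i-x_i)$ decays exponentially. Choose $\mu>0$ with $\|u_i^*\|\le U_i-2\mu$ for large $t$. If $k$ is large and $\|\phi\|\le\mu$ on $\mathcal I_k$, then the saturation is inactive there, and
\begin{equation}
z=u_i-u_i^*+\phi=\phi-\hat\phi-\dot u_i/\kappa .
\end{equation}
The integral of $\dot u_i/\kappa$ over $[k,t]\subset\mathcal I_k$ has norm at most $2U_i2^{-k}$. Hence \eqref{imp} holds and $x_i-x_i^*\to\mathbf 0$. Then $\hat\phi\to\mathbf 0$, which gives \eqref{filt}.
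\end{proof}

\subsection{Controllers of the Followers}

The following known result fixes the differentiator gains.

\begin{lemma}[\cite{levant,czm}]\label{diff}
There are $\alpha_0,\dots,\alpha_m>0$ and a continuous function $V$ on $\mathbb R^{m+1}$, positive and $C^1$ outside the origin, with the following properties. For all $\lambda>0$,
$V(\lambda^{m+1}\varepsilon_0,\lambda^m\varepsilon_1,\dots,\lambda\varepsilon_m)=\lambda V(\varepsilon)$.
Along every solution of
\begin{equation}\label{incl}
\begin{aligned}
\dot\varepsilon_j&=\varepsilon_{j+1}-\alpha_j\lceil\varepsilon_0\rfloor^{\frac{m-j}{m+1}},\quad 0\le j<m,\\
\dot\varepsilon_m&\in-\alpha_m\sgn\varepsilon_0+[-1,1],
\end{aligned}
\end{equation}
it holds that $\dot V\le-1$ while $\varepsilon\ne\mathbf 0$.
\end{lemma}

Here $V$ is the homogeneous Lyapunov function of \cite{czm}, raised to the power that makes its degree one and rescaled.

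Follower $i$ runs Levant's differentiator
\begin{equation}\label{lev}
\dot{\hat s}_{i,j}=\hat s_{i,j+1}-\alpha_j\omega^{\frac{j+1}{m+1}}\lceil\hat s_{i,0}-s_i\rfloor^{\frac{m-j}{m+1}},\quad0\le j\le m,
\end{equation}
with $\hat s_{i,m+1}=\mathbf 0$, and restarts it from zero at each positive integer time. Its input is generated by
\begin{equation}\label{fol}
\begin{aligned}
\psi_i&=\hat s_{i,m}+F_\ell(\hat s_{i,0},\dots,\hat s_{i,m-1}),\\
\dot\chi_i&=\kappa^2\psi_i,\\
\dot u_i&=\kappa^3D_i\sgn\sin\big(\omega(\psi_i+\chi_i+\zeta_i+ku_i)\big),\\
\dot\zeta_i&=\kappa^2D_i\sgn\sin\big(\omega(\zeta_i+ku_i)\big),
\end{aligned}
\end{equation}
where $\chi_i,\zeta_i\in\mathbb R^3$ and
$D_i=\diag(\kappa^{1/(3i-2)},\kappa^{1/(3i-1)},\kappa^{1/(3i)})$. The input is \emph{reset} whenever it reaches its bound:
\begin{equation}\label{reset}
u_i(t)=\mathbf 0\quad\text{if}\quad\|u_i(t^-)\|=U_i .
\end{equation}

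Thus $\|u_i\|\le U_i$ at all times. Since $\|\dot u_i\|\le\sqrt3\kappa^4$, follower $i$ is reset at most $1+\sqrt3\kappa^4/U_i$ times in $\mathcal I_k$. Between resets, switching instants and integer times, the closed loop is a differential inclusion with compact convex values. It is measurable in time, upper semicontinuous in the state, and of linear growth. Therefore solutions exist and extend to $[0,\infty)$ \cite{filippov}. The results below hold for all of them.

For the analysis, define
\begin{equation}
M=\Omega_{ff}\otimes I_3,\qquad e=\hat p_f-(\Sigma\otimes I_3)\hat p_l,
\end{equation}
and $\tilde p=\hat p-p$. Dropping the index $i$ for stacked vectors gives
\begin{equation}\label{err}
\begin{gathered}
s=Me,\qquad e^{(m)}=u_f-d,\\
d=(\Sigma\otimes I_3)(u_l+\tilde p_l^{(m)})-\tilde p_f^{(m)} .
\end{gathered}
\end{equation}
Write $s^{(j)}=Me^{(j)}$. The differentiators are called \emph{exact} at a given time if all the errors $\hat s_{i,j}-s_i^{(j)}$, $0\le j\le m$, vanish.

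The purpose of the relays in \eqref{fol} is to enforce $\dot\psi=-\kappa^2\psi$. All followers use the same rate, so the unknown matrix $M$ cancels from this equation. Each input then moves directly toward a point inside its own admissible ball. Two lemmas are needed to show that the relays succeed. The first combines the ideas of \cite{utkin} and \cite{drakunov}.

\begin{lemma}\label{relay}
Let $N\in\mathbb R^{\nu\times\nu}$ and $R\ge1$ satisfy $\|N\|_\infty\le R$ and $\|N_{[j]}^{-1}\|_\infty\le R$ for all $j$. On an interval of any length, let
\begin{equation}
\dot\theta=Nv+f,\qquad v_j\in K_j\sgn\sin(\omega\theta_j),
\end{equation}
where $\|f\|_\infty\le K_{\nu+1}$ and $K_j\ge4R^2K_{j+1}>0$ for $1\le j\le\nu$. Then $\dot\theta=\mathbf 0$ outside a set of measure at most
\begin{equation}\label{bad}
\frac{4\pi R}{\omega K_\nu}\Big(\frac{16R^2K_1}{K_\nu}\Big)^\nu .
\end{equation}
\end{lemma}

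\begin{proof}
Let $\mathcal Z=(\pi/\omega)\mathbb Z$. Since $\theta_j$ is locally absolutely continuous, $\dot\theta_j=0$ almost everywhere on $\{t:\theta_j(t)\in\mathcal Z\}$. Let $\beta_j$ be the $(j,j)$ entry of $N_{[j]}^{-1}$, put $\delta=K_\nu/(16R^2K_1)\le1/16$, and define
\begin{equation}
W_j=\beta_j\int_0^{\theta_j}\sgn\sin(\omega x)\,dx,\qquad W=\sum_{j=1}^\nu\delta^jW_j .
\end{equation}
The integral lies in $[0,\pi/\omega]$. Hence $W$ stays in an interval of length $\pi R/\omega$.

Consider a time at which $\theta\notin\mathcal Z^\nu$, and let $j$ be the first index with $\theta_j\notin\mathcal Z$. For almost every such time, $\dot\theta_q=\dot W_q=0$ for all $q<j$. The first $j$ equations then read
\begin{equation}
N_{[j]}\col(v_1,\dots,v_j)+\tilde f=\col(0,\dots,0,\dot\theta_j),
\end{equation}
where $\|\tilde f\|_\infty\le2RK_{j+1}$. Multiplying by the last row of $N_{[j]}^{-1}$ gives
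\begin{equation}
|\beta_j\dot\theta_j-v_j|\le2R^2K_{j+1}\le K_j/2 .
\end{equation}
Since $v_j=K_j\sgn\sin(\omega\theta_j)$, it follows that $\dot W_j\ge K_j/2$. For $q>j$, one has $|\dot W_q|\le R|\dot\theta_q|\le2R^2K_1$. Therefore
\begin{equation}
\dot W\ge\delta^j\big(K_j/2-4\delta R^2K_1\big)\ge\delta^\nu K_\nu/4 .
\end{equation}
Almost everywhere on $\{t:\theta(t)\in\mathcal Z^\nu\}$, both $\dot\theta$ and $\dot W$ vanish. Comparing the increase of $W$ with its range gives \eqref{bad}.
\end{proof}

Lemma \ref{relay} cannot be applied to $M$ itself, whose leading minors may vanish. The auxiliary state $\zeta$ removes this obstacle.

\begin{lemma}\label{minor}
Let $M$ be any nonsingular matrix, and let
\begin{equation}\label{N}
N=\begin{bmatrix}M+kI&I\\kI&I\end{bmatrix}.
\end{equation}
For all large $k$, every $N_{[j]}$ is nonsingular, and $\|N\|_\infty$ and $\|N_{[j]}^{-1}\|_\infty$ are bounded by a polynomial in $k$.
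\end{lemma}

\begin{proof}
Let $M$ have size $q$, and let $1\le j\le q$. The minor $\det N_{[j]}=\det(M_{[j]}+kI)$ is a monic polynomial in $k$. Let $E$ consist of the first $j$ columns of $I_q$. Taking a Schur complement gives
\begin{equation}
\det N_{[q+j]}=\det\big(M+k(I-EE^\top)\big).
\end{equation}
This polynomial equals $\det M\neq0$ at $k=0$. So every leading minor is a nonzero polynomial, and is bounded away from zero for large $k$. Cramer's rule completes the proof.
\end{proof}

The next lemma is the main estimate. It uses the formula for $\psi_i$ in \eqref{fol} only through its condition (i).

\begin{lemma}\label{main}
Suppose Assumption \ref{a1} holds, and let $c_0,\mu>0$. There is $k_0$, independent of the solution, with the following property. Let $[t_0,t_1)$, $t_1\le\infty$, be an interval on which $k\ge k_0$ is constant, with no restart of \eqref{lev} in $(t_0,t_1)$. Suppose that $d$ and some function $\bar u$ are Lipschitz with constant $c_0\kappa$ on this interval, and that:
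\begin{enumerate}[(i)]
\item $\psi=M(u_f-\bar u)$ whenever the differentiators are exact;
\item $\|\bar u_i\|\le U_i-3\mu$ for all $i\in\mathcal V_f$;
\item the graph switches at most $c_0$ times, and the differentiator errors at $t_0$, as well as their jumps at switching instants, have norm at most $c_0\kappa$.
\end{enumerate}
Then each follower is reset at most once in $(t_0,t_1)$. With $z=u_f-\bar u$ and $\rho=\dot z+\kappa^2z$, where $\dot z$ is taken between resets,
\begin{equation}\label{rho}
\int_{t_0}^{t_1}\|\rho\|\le1/\kappa .
\end{equation}
If $t_0\le\tau\le t<t_1$ and follower $i$ is not reset in $(\tau,t]$, then
\begin{equation}\label{ball}
\|u_i(t)\|\le\vartheta\|u_i(\tau)\|+(1-\vartheta)(U_i-2\mu)+1/\kappa,
\end{equation}
where $\vartheta=\exp(-\kappa^2(t-\tau))$.
\end{lemma}

\begin{proof}
All constants below, and the meaning of ``large $k$'', depend only on $c_0$, $\mu$, the $U_i$, the data of Lemma \ref{diff} and the finitely many values of $\Omega_f$.

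Let $t^*$ be the first time at which some follower has its second reset in $(t_0,t_1)$. Put $t^*=t_1$ if there is no such time. Call $t_0$, and the switching and reset instants in $(t_0,t^*)$, \emph{events}. There are at most $J=1+c_0+n_f$ events. By (ii), $z=O(1)$, and hence $\rho=O(\kappa^4)$.

\emph{Step 1: the differentiators.} Between events, $s^{(m+1)}=M(\dot u_f-\dot d)=O(\kappa^4)$, so $\|s^{(m+1)}\|\le\omega$ for large $k$. Thus each coordinate of
\begin{equation}\label{eps}
\varepsilon_j=(\hat s_{i,j}-s_i^{(j)})/\omega,\qquad0\le j\le m,
\end{equation}
satisfies \eqref{incl}. A reset changes $s^{(m)}$ by $O(1)$. Together with (iii), this shows that $\varepsilon(t_0)$ and all jumps of $\varepsilon$ are $O(\kappa/\omega)$.

The function $|\varepsilon|_*=\sum_j|\varepsilon_j|^{1/(m+1-j)}$ is subadditive. By homogeneity, $c^{-1}|\varepsilon|_*\le V(\varepsilon)\le c|\varepsilon|_*$ for some $c\ge1$. Hence $|\varepsilon|_*$ grows by a factor of at most $c^2$ between two events. Since there are at most $J$ events,
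\begin{equation}\label{short}
V(\varepsilon)=O\big((\kappa/\omega)^{1/(m+1)}\big)\quad\text{on }[t_0,t^*).
\end{equation}
By Lemma \ref{diff}, the differentiators are exact except during a time of this order after each event.

\emph{Step 2: the relays.} The rest of $[t_0,t^*)$ consists of at most $J$ intervals that have no interior event and on which $\psi=Mz$. On such an interval, put
\begin{equation}
\theta=\col(\psi+\chi+\zeta+ku_f,\ \zeta+ku_f),\quad v=\col(\dot u_f,\dot\zeta).
\end{equation}
Since $\dot\psi+\dot\chi=M\rho$, the matrix $N$ of \eqref{N} satisfies
\begin{equation}
\dot\theta=Nv+f,\qquad f=\col\big(M(\kappa^2z-\dot{\bar u}),\mathbf 0\big)=O(\kappa^2).
\end{equation}
By \eqref{fol}, $v_j\in K_j\sgn\sin(\omega\theta_j)$ for $j\le\nu=6n_f$. The $K_j$ are powers of $\kappa$ whose exponents are fixed, strictly decreasing in $j$, and contained in $(2,4)$. By Lemma \ref{minor}, $R$ can be taken polynomial in $k$, whereas $\kappa=2^k$. So Lemma \ref{relay} applies for large $k$, and the bound \eqref{bad} is at most $\kappa^{3\nu}/\omega$.

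Wherever $\dot\theta=\mathbf 0$, subtracting its two blocks gives $M\rho=\mathbf 0$, and so $\rho=\mathbf 0$. Consequently,
\begin{equation}
\int_{t_0}^{t^*}\|\rho\|=O\Big(\kappa^4\big[(\kappa/\omega)^{1/(m+1)}+\kappa^{3\nu}/\omega\big]\Big).
\end{equation}
Since $\omega=\kappa^k$, this is at most $1/\kappa$ for large $k$.

\emph{Step 3: the resets.} Between resets of follower $i$,
\begin{equation}
\dot u_i=-\kappa^2\big[u_i-(\bar u_i+\kappa^{-2}\dot{\bar u}_i)\big]+\rho_i,
\end{equation}
and $\|\bar u_i+\kappa^{-2}\dot{\bar u}_i\|\le U_i-2\mu$ for large $k$. Variation of constants gives \eqref{ball} for $t<t^*$. If $\tau$ is a reset instant of follower $i$, then $u_i(\tau)=\mathbf 0$, and \eqref{ball} gives $\|u_i\|\le U_i-\mu$ on $[\tau,t^*)$. So no second reset can occur at $t^*$. Hence $t^*=t_1$, and all claims follow.
\end{proof}

\begin{theorem}\label{t2}
Suppose Assumptions \ref{a1} and \ref{a2} hold and the leaders use \eqref{lead}. Under controller \eqref{lev}--\eqref{reset},
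\begin{equation}\label{fgoal}
x_f-(\Sigma\otimes I_{3m})x_l\to\mathbf 0 .
\end{equation}
Each follower is reset finitely often, so its input is eventually continuous.
\end{theorem}

\begin{proof}
Fix a solution. Constants in this proof may depend on it, but not on $k$. By Theorem \ref{t1} and \eqref{err}, $d$ is bounded and $\dot d=O(\kappa)$. By \eqref{loc} and \eqref{filt}, the vector $d^0=(\Sigma\otimes I_3)u_l$ satisfies
\begin{equation}
\dot d_i^0=\kappa\,[u_i^*-d_i^0+o(1)],\qquad i\in\mathcal V_f .
\end{equation}
Since $\kappa\ge1$ and $d-d^0\to\mathbf 0$, it follows that $\limsup\|d_i\|\le\limsup\|u_i^*\|$. By \eqref{margin}, there is $\mu>0$ such that $\|d_i\|\le U_i-4\mu$ for all followers and all large $t$.

The function $e^{(m)}=u_f-d$ is bounded. Define $\phi$ and $z$ as in Lemma \ref{low}. Suppose that $k$ is large and $\|\phi\|\le\mu$ on $\mathcal I_k$. Put $\bar u=d-\phi$, so that $z=u_f-\bar u$.

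The hypotheses of Lemma \ref{main} hold on $\mathcal I_k$. Condition (i) holds because $F_\ell$ is a linear combination with scalar coefficients and therefore commutes with $M$. Condition (ii) follows from the bounds on $d_i$ and $\phi$. For $j\le m$, one has $e^{(j)}=O(k^m)=O(\kappa)$ on $\mathcal I_k$, so $\dot\phi$ and $s^{(j)}$ are $O(\kappa)$. The differentiators start from zero at $t=k$, and the graph switches at most $1+1/\tau_D$ times. This gives the Lipschitz bounds and condition (iii), with $c_0$ independent of $k$.

By Lemma \ref{main}, the bounded function $z$ has at most $n_f$ jumps in $(k,k+1)$. Hence $\int_k^t\dot z=O(1)$ for $t\in\mathcal I_k$, and \eqref{rho} gives
\begin{equation}
\int_k^tz=\kappa^{-2}\int_k^t(\rho-\dot z)=O(4^{-k}).
\end{equation}
This proves \eqref{imp}. By Lemma \ref{low}, $e^{(j)}\to\mathbf 0$ for $j<m$. Since $\tilde p^{(j)}\to\mathbf 0$, \eqref{fgoal} follows.

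Lemma \ref{low} also gives $\phi\to\mathbf 0$, so \eqref{ball} holds on $\mathcal I_k$ for all large $k$. Apply it with $\tau$ equal to the reset instant of follower $i$ in $(k,k+1)$, or with $\tau=k$ if there is none. In both cases $\|u_i((k+1)^-)\|\le U_i-\mu$. Then \eqref{ball} with $\tau=k+1$ keeps $\|u_i\|$ below $U_i-\mu/2$ on $\mathcal I_{k+1}$. So no reset occurs in $\mathcal I_{k+1}$ for large $k$.
\end{proof}

The main result can now be stated.

\begin{theorem}\label{t3}
Suppose Assumption \ref{a1} holds, and consider either case (a) or case (b) of \eqref{meas}.
\begin{enumerate}[1)]
\item For every desired formation that satisfies Assumption \ref{a2}, the controllers \eqref{lead} and \eqref{lev}--\eqref{reset} achieve global formation maneuver control.
\item Let $\gamma_j\ge0$, $j\in\mathcal V_l$, be given, and put
\begin{equation}\label{gam}
\gamma_i=\sum_{j\in\mathcal V_l}|\sigma_{ij}|\gamma_j,\qquad i\in\mathcal V_f .
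\end{equation}
Let $\mathcal P$ be the set of desired formations with ${p^*}^{(m-1)}$ Lipschitz and $\|u_j^*\|\le\gamma_j$ for all leaders. If
\begin{equation}\label{sharp}
U_i>\gamma_i\quad\text{for all }i\in\mathcal V,
\end{equation}
these controllers achieve global formation maneuver control for every $p^*\in\mathcal P$. If \eqref{sharp} fails, there are $p^*\in\mathcal P$ and initial motion states for which no measurable inputs with $\|u_i\|\le U_i$ achieve \eqref{goal}.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{loc},
\begin{equation}
x_f-x_f^*=[x_f-(\Sigma\otimes I_{3m})x_l]+(\Sigma\otimes I_{3m})(x_l-x_l^*).
\end{equation}
So part 1) follows from Theorems \ref{t1} and \ref{t2}.

For $p^*\in\mathcal P$, \eqref{loc} gives $\|u_i^*\|\le\gamma_i$ for all $i\in\mathcal V$. Thus \eqref{sharp} implies \eqref{margin}, and part 1) applies.

Conversely, let $U_i\le\gamma_i$ for some $i$, and fix a unit vector $v_0\in\mathbb R^3$. Choose polynomial leader trajectories with $u_j^*=\pm\gamma_jv_0$. Take the minus sign exactly when $i$ is a follower and $\sigma_{ij}<0$. Then $u_i^*=\gamma_iv_0$, and every admissible input satisfies
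\begin{equation}\label{nec}
\frac{d}{dt}\,v_0^\top(p_i-p_i^*)^{(m-1)}\le U_i-\gamma_i\le0 .
\end{equation}
If $v_0^\top(p_i-p_i^*)^{(m-1)}=-1$ at $t=0$, then \eqref{goal} fails.
\end{proof}

\begin{remark}
The threshold \eqref{gam} cannot be lowered by requiring all derivatives of the desired trajectories to be bounded. Multiply the desired inputs in the last proof by $\sin t$, and take the trajectories periodic. If $U_i<\gamma_i$, the quantity differentiated in \eqref{nec} decreases by a fixed amount around every maximum of $\sin t$. So it cannot converge, whatever the initial state.
\end{remark}

\subsection{Controllers with Constant Gains}

When some problem data are known, the schedule can be frozen. The low-gain feedback is then replaced by Teel's nested saturation \cite{teel}. The properties needed here are verified in Appendix B.

\begin{lemma}\label{nest}
For each $\varrho>0$ there is a Lipschitz function $G_\varrho:\mathbb R^m\to[-\varrho,\varrho]$, with $G_\varrho(\mathbf 0)=0$, that has the following properties. Let $e$ be scalar with $e^{(m-1)}$ locally Lipschitz, and put $\varphi=G_\varrho(e,\dots,e^{(m-1)})$.
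\begin{enumerate}[(i)]
\item $|\dot\varphi|\le2m^2\varrho+m|e^{(m)}|$.
\item If $e^{(m)}+\varphi\to0$, then $e,\dots,e^{(m-1)}\to0$.
\end{enumerate}
\end{lemma}

Let $G_\varrho$ act on each spatial coordinate. The leaders now use
\begin{equation}\label{lead2}
u_i=u_i^*-G_\varrho(\eta_i-x_i^*).
\end{equation}
The followers use \eqref{lev}--\eqref{reset} with $G_\varrho$ in place of $F_\ell$, with one constant value of $k$ in \eqref{sched} and \eqref{fol}, and without restarts. Their controllers are time-invariant.

\begin{theorem}\label{t4}
Suppose Assumptions \ref{a1} and \ref{a2} hold with a fixed graph. Suppose that $\|u_i^*(t)\|\le U_i-5\mu$ for all $i$ and $t$, where $\mu>0$, and that $u_l^*$ is Lipschitz with constant $\gamma'$. Choose $\varrho>0$ with
\begin{equation}\label{varrho}
\sqrt{3n_f}\,\max\{1,\|\Omega_{ff}^{-1}\|\}\,\varrho\le\mu .
\end{equation}
Then there is $k_1$ such that the controllers just described achieve global formation maneuver control for every constant $k\ge k_1$. The number $k_1$ is independent of the initial states, and depends on the maneuver only through $\mu$ and $\gamma'$.
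\end{theorem}

\begin{proof}
By \eqref{varrho}, the inputs \eqref{lead2} respect their bounds. Since $G_\varrho$ is Lipschitz, each leader satisfies $(p_i-p_i^*)^{(m)}=-G_\varrho(x_i-x_i^*)+o(1)$. Lemma \ref{nest}(ii) gives $x_i-x_i^*\to\mathbf 0$. Then $\eta_i-x_i^*$ and $u_i-u_i^*$ tend to zero. By \eqref{obs}, so does the derivative of $\eta_i-x_i^*$, and hence that of $u_i-u_i^*$. Therefore, for large $t$,
\begin{equation}
\|d_i\|\le U_i-4\mu,\qquad\|\dot d\|\le\|\Sigma\|\gamma'+1 .
\end{equation}
Define
\begin{equation}
\bar u=d-M^{-1}\col\big(G_\varrho(s_i,\dots,s_i^{(m-1)})\big).
\end{equation}
Condition (i) of Lemma \ref{main} holds by \eqref{err}. Condition (ii) holds for large $t$ by \eqref{varrho}. For large $t$, $s^{(m)}=M(u_f-d)$ is bounded in terms of $M$ and the $U_i$. So Lemma \ref{nest}(i) shows that $d$ and $\bar u$ are eventually Lipschitz with a constant $c_0$ that is independent of $k$ and of the solution.

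It remains to arrange condition (iii). Let $\bar V$ be the sum of $V(\varepsilon)$ over the $3n_f$ scalar differentiators, with $\varepsilon$ as in \eqref{eps}. For large $k$ and $t$, these errors satisfy \eqref{incl} between resets. So $\bar V$ decreases at rate at least one while it is positive. A reset changes only the entries $\varepsilon_m$, by $O(1/\omega)$. The derivative $\partial V/\partial\varepsilon_m$ is continuous outside the origin and homogeneous of degree zero, and hence bounded. Thus a reset raises $\bar V$ by $O(1/\omega)$. There are $O(\kappa^4)$ resets per unit time, so for large $k$ they raise $\bar V$ by less than $1/2$ per unit time. It follows that $\bar V(t_0)=0$ for arbitrarily large $t_0$. None of the lower bounds imposed on $k$ depends on the solution.

Lemma \ref{main} now applies on $[t_0,\infty)$. After the last reset, $\dot z=-\kappa^2z+\rho$ with $\rho$ integrable, so $z\to\mathbf 0$. Since
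\begin{equation}
s_i^{(m)}+G_\varrho(s_i,\dots,s_i^{(m-1)})=(Mz)_i,
\end{equation}
Lemma \ref{nest}(ii) gives $s^{(j)}\to\mathbf 0$ for $j<m$. As $e=M^{-1}s$, \eqref{fgoal} follows, and with it \eqref{goal}.
\end{proof}

\section{Comparison with Existing Results on High-order Formation Maneuver Control}\label{s4}

Theorem \ref{t3} covers every system covered by \cite[Theorem 3]{fx}. The rigidity assumption there serves to make $\Omega_{ff}$ nonsingular. The inequality $A^\top H+HA-2C^\top C<0$, $H>0$, assumed there makes $A+LC$ Hurwitz for $L=-H^{-1}C^\top$. Bounded derivatives of orders $1$ to $m$ give Assumption \ref{a2} for any bounds that satisfy \eqref{sharp}. The two theorems differ in five respects.

(i) \emph{Initial states.} In \cite{fx}, the leaders must start in a bounded set known in advance. Theorem \ref{t3} is global.

(ii) \emph{Inputs.} The followers in \cite{fx} use a linear term and a signum term of gain at least $n_l\max_{i,j}|\sigma_{ij}|\gamma_u$. Here $\gamma_u$ exceeds the bound on the desired leader inputs by a term proportional to the bound on the initial errors. Theorem \ref{t3} bounds the entire input by any number above \eqref{gam}, and no smaller threshold is possible.

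(iii) \emph{Global information.} The gains in \cite{fx} use $n_l$, $\Sigma$, $\gamma_u$ and $\lambda_{\min}(\Omega_{ff}^\top\Omega_{ff})$. The controller \eqref{lev}--\eqref{reset} uses none of them. It does not use $n$, $\tau_D$ or the margin in \eqref{margin} either. Its state has dimension $3(m+4)$ for every network.

(iv) \emph{Graph.} Theorem 3 of \cite{fx} operates on the fixed graph of $\Omega_{ff}^{-1}\Omega_f$ or of $\Omega_{ff}^\top\Omega_f$. In general, the first requires direct links to the leaders, and the second requires reversed and two-hop links. Theorem \ref{t3} operates on the given graph, which may switch.

(v) \emph{Measurements.} Relative motion states are used in \cite{chen2020,xu2020}, and the relative output controller of \cite{fx} needs the inputs of the neighbors. In case (a), a follower needs only one weighted sum of relative positions.

These improvements have a cost. Theorem \ref{t3} needs a common clock, which the followers in \cite{fx} do not use. Its internal gains are unbounded, and the transients may be very long. Theorem \ref{t4} avoids the clock and the growing gains, but it needs Lipschitz desired inputs and global information. Both theorems concern ideal sliding motions without noise or delay. They assert convergence and do not assert Lyapunov stability.

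\begin{remark}
The proof of Theorem \ref{t2} does not use the Kronecker structure of $M$. In case (a), follower $i$ may therefore measure and act in its own constant frame $R_i\in SO(3)$, which it need not know. With $\mathcal R=\diag(R_i)$, one replaces $e$, $d$ and $M$ by $\mathcal R^\top e$, $\mathcal R^\top d$ and $\mathcal R^\top M\mathcal R$. The norms $\|d_i\|$ do not change.
\end{remark}

\section{Example}\label{s5}

This example is analytical, and no simulation is reported. Take the nominal configuration of \cite{fx}, with leaders at $(6,0,0)$, $(0,0,6)$, $(0,6,0)$, $(0,-6,0)$ and followers at $(-6,0,6)$, $(-6,6,0)$, $(-6,-6,0)$. Then
\begin{equation}
\Sigma=\frac12\begin{bmatrix}-2&2&1&1\\-2&0&3&1\\-2&0&1&3\end{bmatrix}.
\end{equation}
Let all leaders have the same bound $\gamma$ on their desired inputs. The signum gain required in \cite{fx} is at least $6\gamma_u$, where $\gamma_u\ge\gamma$ tends to infinity with the initial errors. By Theorem \ref{t3}, global formation maneuver control for all such maneuvers is possible exactly when $U_i>\gamma$ for the leaders and $U_i>3\gamma$ for the followers.

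The same configuration admits the follower matrix
\begin{equation}
\Omega_f=\left[\begin{array}{rrrr|rrr}0&-1&1&0&1&-1&0\\-2&0&0&4&0&1&-3\\0&1&0&-1&-1&0&1\end{array}\right].
\end{equation}
Here the followers form a directed ring, and each senses only two leaders. Since $\det\Omega_{ff}=-2$, the formation is localizable. The block $\Omega_{ff}$ equals its comparison matrix and has negative determinant, so it is not an H-matrix. No diagonal $D$ gives $D\Omega_{ff}+\Omega_{ff}^\top D>0$, because this would force both $D>0$ and $\det(D\Omega_{ff})>0$.

Both constructions of \cite{fx} need additional edges for this matrix. The first links follower $5$ to all four leaders, and the second links every follower to both others. Theorem \ref{t3} applies to the ring as it stands. It also applies, with the same actuator bounds, when the network switches between the ring and the graph used in \cite{fx} with any positive dwell time.

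\section{Conclusion}\label{s6}

For noise-free high-order integrators with a common clock, one distributed output feedback controller achieves global formation maneuver control on all localizable directed graphs, including switching graphs that satisfy Assumption \ref{a1}. The actuator bounds that it needs are exactly those needed by a centralized controller. For a fixed graph and Lipschitz desired inputs with known bounds, constant gains suffice. The gains obtained from the proofs are very conservative. Reducing them, and quantifying the effect of noise and sampling, remain open.

\section*{Appendix}

\subsection*{A. Proof of Lemma \ref{low}}

Constants below do not depend on $h$ or $k$. Let $T=T_h$ be large. On $[T,T^3)$, where $\ell=T^{-2}$, put
\begin{equation}
\xi=\col(\ell^me,\ell^{m-1}\dot e,\dots,\ell e^{(m-1)}).
\end{equation}
Then $\|\phi\|\le2^m\|\xi\|$ and
\begin{equation}\label{xi}
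\dot\xi=\ell(A\xi+Be^{(m)})=\ell(A_0\xi+Bz).
\end{equation}
Here $A$ and $B$ are integrator chain matrices of the appropriate size, and $A_0$ is a fixed matrix whose only eigenvalue is $-1$. Since $e^{(m)}$ is bounded, $e^{(j)}(T)=O(T^{m-j})$. Hence $\xi(T)=O(1/T)$.

Let $Z(t)=\int_T^tz$. The vector $\bar\xi=\xi-\ell BZ$ satisfies $\dot{\bar\xi}=\ell A_0\bar\xi+\ell^2A_0BZ$. So, for some constant $c$,
\begin{equation}\label{voc}
\|\xi(t)\|\le c\exp\Big(\!-\frac{\ell(t-T)}2\Big)\|\xi(T)\|+c\sup_{[T,t]}\|Z\| .
\end{equation}

It is claimed that $\|\phi\|\le\mu$ on $[T,T^3)$. Suppose this holds on $[T,k)$ for an integer $k$ with $T\le k<T^3$. This is vacuous for $k=T$. Summing \eqref{imp} gives $\sup_{[T,k]}\|Z\|=O(\exp(-c_2T))$, and \eqref{voc} gives $\xi(k)=O(1/T)$. The first equality in \eqref{xi} and the boundedness of $e^{(m)}$ then give $\xi=O(1/T)$ on $\mathcal I_k$. For large $T$, this implies $\|\phi\|\le\mu$ on $\mathcal I_k$. The claim follows by induction.

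Thus $Z=O(\exp(-c_2T))$ on $[T,T^3)$. Put $\beta=\min\{c_2,1/2\}$. Since $\ell(T^3-T)=T-1/T$, letting $t\uparrow T^3$ in \eqref{voc} gives
\begin{equation}
e^{(j)}(T^3)=O\big(T^{2m}\exp(-\beta T)\big),\qquad j<m .
\end{equation}
The claim and \eqref{voc} also hold on the next interval $[T^3,T^9)$, where $\ell=T^{-6}$. Using the last bound for the initial value gives
\begin{equation}
\sup_{[T^3,T^9)}\|e^{(j)}\|=O\big(T^{8m}\exp(-\beta T)\big),\qquad j<m .
\end{equation}
This tends to zero as $h\to\infty$. Since $\ell\le1$, also $\phi\to\mathbf 0$. \qed

\subsection*{B. Proof of Lemma \ref{nest}}

The construction is that of \cite{teel}. For $1\le j\le m$, let $\xi_j=(1+\frac d{dt})^{m-j}e^{(j-1)}$. These are invertible linear coordinates for $(e,\dots,e^{(m-1)})$, and
\begin{equation}\label{ff}
\dot\xi_j=\xi_{j+1}+\dots+\xi_m+e^{(m)} .
\end{equation}
Put $\varrho_j=4^{j-m}\varrho$, $\varphi_0=0$, $\varphi_j=\sat_{\varrho_j}(\xi_j+\varphi_{j-1})$ and $G_\varrho=\varphi_m$.

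(i) At a given time, let $q$ be the largest index $q\ge1$ with $|\varphi_q|=\varrho_q$, or $q=0$ if there is none. At almost every time, $\dot\varphi_q=0$, and so $\dot\varphi_m=\sum_{j>q}\dot\xi_j$. For $j>q$, one has $|\xi_j|=|\varphi_j-\varphi_{j-1}|\le2\varrho$. The bound now follows from \eqref{ff}.

(ii) Suppose that the saturations with index above $j$ are eventually inactive. This is vacuous for $j=m$. By \eqref{ff},
\begin{equation}
\dot\xi_j=-\sat_{\varrho_j}(\xi_j+\varphi_{j-1})+o(1),\qquad|\varphi_{j-1}|\le\varrho_j/4 .
\end{equation}
For large $t$, $|\xi_j|$ therefore decreases at rate at least $\varrho_j/8$ while $|\xi_j|\ge\varrho_j/2$. So eventually $|\xi_j|\le\varrho_j/2$, and saturation $j$ is inactive as well. By downward induction, all saturations are eventually inactive. Then $\dot\xi_j=-(\xi_1+\dots+\xi_j)+o(1)$ for all $j$. This triangular system is Hurwitz, so every $\xi_j$ tends to zero. \qed

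\end{document}
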